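\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{fact}[thm]{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\mc}{\mathcal}
\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dom}{dom}

\title{Applications of thicket density to proper compression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask how many points must be kept if the compression scheme of \citet{CFR} is required to reconstruct a member of the concept class. We show that every class of thicket density $r$ has such a proper scheme with $r+1$ points, however large its VC and Littlestone dimensions are, while $r$ points can be necessary. Exactly $r$ points suffice if samples of size $n$ may use $O(\log\log n)$ extra bits. In particular, a class of Littlestone dimension $d$ can be properly compressed to $d+1$ points, or to $O(d)$ points with two reconstruction functions. The bound available in the literature is exponential in $d$.
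\end{abstract}

\section{Introduction}

In sample compression, one party sees a finite sample labeled by an unknown concept and passes a few of its points, along with a bounded number of extra bits, to a second party. The second party must produce a hypothesis that labels the whole sample correctly. Usually this hypothesis may be any function. A scheme is called \emph{proper} if the hypothesis always belongs to the concept class.

\citet{CFR} prove two kinds of bounds that are linear in the Littlestone dimension $d$. They learn a finite class with $2d$ expected equivalence queries in the random counterexample model of \citet{AD}, and they compress every sample to $d$ points, answering a question of \citet{JL}. Their learner is proper, but their compression scheme is not. For an example, take the lines of a projective plane of order $q$, a class with $d=2$, and label negatively all points outside one line. Their scheme reconstructs the empty set. A proper scheme has to find the line, although no subsample of fewer than $q$ points singles it out. This suggests the question of the present paper: how many more points does it take to make their scheme proper?

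In terms of the VC-dimension $v$, properness is expensive. Improper schemes of size $O(v^2\log^2 v)$ exist \citep{Cai}, improving on \citet{MY}. For proper schemes, \citet{Chernikov} proves an upper bound of $2^{O(v)}$, and \citet{HS} show that $2^{\Omega(v)}$ points can be necessary with any fixed number of extra bits. For a general class of Littlestone dimension $d$, the best proper bound we have found in the literature is the resulting $2^{O(d)}$.

We show that one more point is enough. In fact the number of points is controlled by a smaller parameter, the \emph{thicket density} $r\le d$ of \citet{Bhaskar}, which is to Littlestone dimension what VC-density is to VC-dimension. A bound in terms of $r$ has two advantages:
\begin{itemize}
\item Thicket density can stay fixed while both dimensions grow. For zero patterns of polynomials in $r$ variables, it is at most $r$ for every bound on the degree.
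\item A proper scheme for a class need not be proper for its subclasses, but a bound on thicket density passes to all of them.
\end{itemize}

In Section \ref{lists}, we show that a sample which rules out every concept on a suitable list can transmit a message through a few of its points, even to a receiver who does not know which list was ruled out. In Section \ref{ranks}, we give a search algorithm for a consistent concept. Whenever its run takes many bits to describe, the sample has ruled out a list that can carry those bits.

In Section \ref{compression}, we combine the two and obtain a proper $(r+1)$-compression (Theorem \ref{main}). For Littlestone dimension $d$, it keeps $d+1$ points and uses $O(d\log d)$ extra bits. At least $r$ points can be necessary, even for improper schemes. We do not know whether the last point can always be dropped, but we show that it can be traded for $O(\log\log n)$ bits on samples of size $n$ (Theorem \ref{exact}). Our reconstruction functions come from the probabilistic method, and we make no claim that they are efficient or definable.

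\section{Sparse lists and decoders}\label{lists}

Throughout, $X$ is an arbitrary nonempty set and $\mc C\subseteq\{0,1\}^X$ is a nonempty class of VC-dimension at most $v$, where $v\ge1$. We put $w=2^{v+1}$, and logarithms are to base $2$. For functions $B,g\colon X\to\{0,1\}$, write
\[
\Delta(B,g)=\{x\in X \mid B(x)\ne g(x)\}.
\]

\begin{fact}[\citealp{Assouad,Sauer}]\label{dual}
The dual of a class of VC-dimension at most $v$ has VC-dimension less than $w$. Hence for any $B_1,\dots,B_N\in\mc C$, the vector $(B_1(x),\dots,B_N(x))$ takes at most $(N+1)^w$ values as $x$ ranges over $X$.
\end{fact}

A negative sample for the class of singletons on a cycle is easy to compress properly: keep a point whose successor is not in the sample. This device appears, for instance, in \citet[Section 2]{Chalopin}. It works because a point that rules out a singleton also identifies it. The next definition is a fractional version of that property.

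\begin{defn}
Let $m\ge4$. An \emph{$m$-sparse list with center $g\colon X\to\{0,1\}$} is a nonempty finite sequence $B_1,\dots,B_L\in\mc C$, possibly with repetitions, such that each $x\in X$ lies in $\Delta(B_l,g)$ for at most $L/m$ indices $l$. The sets $\Delta(B_l,g)$ are its \emph{error sets}. A set $F\subseteq X$ \emph{blocks} the list if it meets every error set.
\end{defn}

A set that blocks an $m$-sparse list has at least $m$ points. The center is the majority vote of the list, so the vector $(B_1(x),\dots,B_L(x))$ determines which error sets contain $x$. By a \emph{random error set} we mean $\Delta(B_l,g)$ with $l$ uniform. It contains any given point with probability at most $1/m$.

\begin{defn}
A \emph{message system} is a countable set $J$ together with an $m_j$-sparse list for each $j\in J$. The lists may have different centers. A \emph{$k$-decoder} for $J$ is a map $D$ from $X^k$ to subsets of $J$ with the following property: whenever $F$ blocks the list of $j$, some $\bar x\in F^k$ has $j\in D(\bar x)$. The \emph{load} of $D$ is $\sup_{\bar x}|D(\bar x)|$.
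\end{defn}

We will use the following standard estimate. If $S$ is a finite sum of independent indicator variables with mean at most $\lambda$, then for every positive integer $R$,
\begin{equation}\label{tail}
\Pr(S\ge R)\le \lambda^R/R!\le (e\lambda/R)^R .
\end{equation}

\begin{lem}\label{finite}
Let $k\ge1$, and let $J$ be a finite message system whose lists have total length $N$. If $\sum_{j\in J}m_j^{-k}\le\Lambda$, then $J$ has a $k$-decoder of load at most $6\Lambda+kw\log(N+1)$.
\end{lem}

\begin{proof}
For each $j$, draw random error sets $E_{j,1},\dots,E_{j,k}$ from its list, all draws being independent. Let $D(\bar x)$ be the set of $j$ with $\bar x\in E_{j,1}\times\dots\times E_{j,k}$. Every outcome gives a $k$-decoder.

Let $R=\lfloor 6\Lambda+kw\log(N+1)\rfloor+1$. For a fixed $\bar x$, the mean of $|D(\bar x)|$ is at most $\Lambda$, so $\Pr(|D(\bar x)|\ge R)\le2^{-R}$ by \eqref{tail}. By Fact \ref{dual}, it suffices to check $(N+1)^{kw}<2^R$ tuples. So some outcome has load less than $R$.
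\end{proof}

To get a bounded number of reconstruction functions, we must handle infinitely many messages at once. We sort them into levels according to the size of $m_j$. The decoder will read off the approximate level from how closely the first two points resemble each other, and those same two points will also carry their share of the message.

\begin{thm}\label{decoder}
Let $k\ge2$ and $\Lambda\ge2$. Let $J$ be a message system in which the list of $j$ has length at most $\Lambda m_j^2$, and suppose that
\[
\sum_{j\in J}m_j^{-(k-1/2)}\le\Lambda .
\]
Then $J$ has a $k$-decoder of load $(wk\Lambda)^{O(1)}$, where the implied constant is absolute.
\end{thm}

\begin{proof}
For $i\ge0$, put $u_i=4^{2^i}$ and $J_i=\{j\in J\mid u_i\le m_j<u_i^2\}$. These sets partition $J$. By hypothesis, $J_0\cup\dots\cup J_i$ has at most $\Lambda u_i^{2k}$ elements, and their lists have total length at most $\Lambda^2u_i^{2k+4}$. Write $x\sim_i x'$ if $B(x)=B(x')$ for every concept $B$ on one of these lists. For $i<0$, let $\sim_i$ have a single class. Each $\sim_i$ refines the earlier ones, and each error set of a message in $J_i$ is a union of $\sim_i$-classes.

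Let $Q=w(2k+5+\lceil\log\Lambda\rceil)$. Then $|J_i|\le u_i^Q$, and $\sim_i$ has at most $u_i^Q$ classes by Fact \ref{dual}. Put
\[
b=\lceil\log(8Q)\rceil,\qquad h_i=\lfloor u_i^{1/8}\rfloor,\qquad q_i=4Qh_i,\qquad R=\lceil48Q^2\Lambda\rceil .
\]
The relation $\sim_{i-b}$ has at most $h_i$ classes. This is clear if $i<b$, and otherwise it follows from $u_{i-b}^Q=u_i^{Q/2^b}\le u_i^{1/8}$.

Fix $i\ge0$. For each $j\in J_i$, draw random error sets $E_{j,1},\dots,E_{j,q_i}$ and $E'_{j,3},\dots,E'_{j,k}$ from its list, all draws being independent. Say that $j$ \emph{accepts} $\bar x\in X^k$ if $x_1\in E_{j,a}$ and $x_2\in E_{j,a'}$ for some $a\ne a'$, and $x_l\in E'_{j,l}$ for $3\le l\le k$. We claim that some outcome has both of the following properties.
\begin{enumerate}
\item[(i)] For each $j\in J_i$, no set of at most $h_i$ points meets all of $E_{j,1},\dots,E_{j,q_i}$.
\item[(ii)] Each tuple is accepted by fewer than $R$ messages of $J_i$.
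\end{enumerate}

For (i), a fixed set of at most $h_i$ points meets all $q_i$ sets of a fixed $j$ with probability at most $(h_i/u_i)^{q_i}\le u_i^{-7Qh_i/2}$. Only the $\sim_i$-classes of the points matter. So (i) fails with probability at most
\[
u_i^{Q}\cdot u_i^{Qh_i}\cdot u_i^{-7Qh_i/2}\le u_i^{-Q}.
\]
For (ii), the expected number of messages of $J_i$ accepting a fixed tuple is at most
\[
q_i^2\sum_{j\in J_i}m_j^{-k}\le 16Q^2u_i^{1/4}\cdot u_i^{-1/2}\Lambda=16Q^2\Lambda u_i^{-1/4}.
\]
By \eqref{tail}, the number reaches $R$ with probability at most $u_i^{-R/4}$. There are at most $u_i^{Qk}$ tuples to check, and $R/4\ge Q(k+1)$. So (ii) also fails with probability at most $u_i^{-Q}$. Since $2u_i^{-Q}<1$, the claim holds. Fix such an outcome for every $i$.

Given $\bar x$, let $\ell\ge0$ be least with $x_1\not\sim_\ell x_2$, and let $D(\bar x)$ consist of the messages in $J_\ell\cup\dots\cup J_{\ell+b-1}$ that accept $\bar x$. If there is no such $\ell$, let $D(\bar x)=\emptyset$. By (ii), the load is at most $bR=(wk\Lambda)^{O(1)}$.

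Now suppose that $F$ blocks the list of $j\in J_i$. Choose $z_a\in F\cap E_{j,a}$ for each $a\le q_i$. These points occupy more than $h_i$ classes of $\sim_i$, since otherwise one point from each occupied class would violate (i). As $\sim_{i-b}$ has at most $h_i$ classes, there are $a\ne a'$ with
\[
z_a\sim_{i-b}z_{a'}\qquad\text{and}\qquad z_a\not\sim_i z_{a'}.
\]
Take $x_1=z_a$, $x_2=z_{a'}$, and any $x_l\in F\cap E'_{j,l}$ for $l\ge3$. Then $j$ accepts $\bar x$, and $i-b<\ell\le i$. Hence $j\in D(\bar x)$.
\end{proof}

\section{Thicket density and the search for a consistent concept}\label{ranks}

A \emph{decision tree} is a finite binary tree whose internal nodes are labeled by points of $X$. A concept $B$ travels from the root to a leaf by taking branch $B(x)$ at a node labeled $x$. For $V\subseteq\mc C$, the two \emph{sides} of $V$ at $x$ are the classes $V_{(x,\beta)}=\{B\in V\mid B(x)=\beta\}$ for $\beta\in\{0,1\}$.

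\begin{defn}[\citealp{Bhaskar}]
The \emph{thicket shatter function} $\theta(n)$ of $\mc C$ is the largest number of leaves reached by members of $\mc C$ in a decision tree of depth at most $n$. The \emph{thicket density} of $\mc C$ is $\inf\{\alpha\ge0\mid\theta(n)=O(n^\alpha)\}$.
\end{defn}

The Littlestone dimension $\Ldim(\mc C)$ is the supremum of those $n$ with $\theta(n)=2^n$ \citep{Littlestone}. It is therefore finite whenever the thicket density is. Conversely, \citet{Bhaskar} shows that $\theta(n)\le\sum_{i\le d}\binom ni$ when $\Ldim(\mc C)=d$, so the thicket density is at most $d$. He also identifies it with Shelah's $\omega$-rank, so it is an integer. We need only the easy direction of that identification, which we prove in a finite form.

\begin{defn}
A \emph{rank} on $\mc C$ is a function $\rk$ from subclasses of $\mc C$ to $\{-1,0,1,\dots\}$ that is monotone under inclusion and equals $-1$ exactly on the empty class. A point \emph{splits} a nonempty $V$ if both sides of $V$ at that point have rank $\rk(V)$. The rank has \emph{width at most $K$} if there is no sequence $V_0,\dots,V_{K+1}$ in which each $V_{i+1}$ is a side of $V_i$ at a point that splits $V_i$.
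\end{defn}

When it is finite, Littlestone dimension is a rank of width $0$, with $\Ldim(\emptyset)=-1$.

\begin{lem}\label{rank}
Let $r\ge0$ and $K\ge1$ be integers with $\theta((r+1)K)<K^{r+1}$. Then $\mc C$ has a rank of width at most $K$ with $\rk(\mc C)\le r$. Such a $K$ exists whenever $\mc C$ has thicket density at most $r$.
\end{lem}

\begin{proof}
Declare $\rk(V)\ge0$ if $V\ne\emptyset$. Declare $\rk(V)\ge j+1$ if there are points $y_1,\dots,y_K$ and bits $\beta_1,\dots,\beta_K$ such that, for every $i\le K$, the class
\[
\{B\in V\mid B(y_l)=\beta_l\text{ for }l<i,\text{ and }B(y_i)\ne\beta_i\}
\]
has rank at least $j$. By induction, these conditions are monotone in $V$ and each implies the preceding one. Also by induction, a class of rank at least $j$ reaches at least $K^j$ leaves of some decision tree of depth at most $jK$. So $\rk(\mc C)\le r$.

If $y_i$ splits $V_{i-1}$ and $V_i=(V_{i-1})_{(y_i,\beta_i)}$ for $i=1,\dots,K$, then the $K$ discarded sides witness $\rk(V_0)\ge\rk(V_0)+1$, which is impossible. This bounds the width. The last assertion holds because thicket density at most $r$ gives $\theta(n)=O(n^{r+1/2})$.
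\end{proof}

The sparse lists will come from a minimax argument followed by sampling, as in \citet{MY} and \citet{HLM}. We use two known results.

\begin{fact}[\citealp{HLM}]\label{minimax}
If a nonempty family $\mc E$ of subsets of $X$ has finite Littlestone dimension, then
\[
\sup_{\nu}\ \inf_{E\in\mc E}\nu(E)=\inf_{\lambda}\ \sup_{x\in X}\lambda\{E\mid x\in E\},
\]
where $\nu$ and $\lambda$ range over finitely supported probability measures on $X$ and $\mc E$.\footnote{They assume that membership is measurable. This costs nothing here. A gap between the two sides would persist on countable subsets of $X$ and $\mc E$ that are closed under chosen responses to finitely supported measures with rational weights, and on countable sets the assumption is automatic.}
\end{fact}

\begin{fact}[\citealp{LLS,HPS}]\label{approx}
Let $\mc E$ be a set system of VC-dimension at most $D$, where $D\ge1$. Let $\nu$ be a finitely supported probability measure on its ground set, and let $0<\epsilon\le\frac12$. There is a sequence of $O(D\epsilon^{-1}\log\epsilon^{-1})$ points whose empirical measure $\hat\nu$ satisfies $|\hat\nu(E)-\nu(E)|\le\frac12\max\{\nu(E),\epsilon\}$ for all $E\in\mc E$.
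\end{fact}

\begin{lem}\label{dichotomy}
There is an absolute constant $c\ge1$ with the following property. Suppose that $\Ldim(\mc C)$ is finite, $V\subseteq\mc C$ is nonempty, $g\colon X\to\{0,1\}$, and $m\ge4$. Then at least one of the following exists:
\begin{enumerate}
\item[(a)] a \emph{net}, that is, a set of at most $cvm\log m$ points meeting $\Delta(B,g)$ for every $B\in V$;
\item[(b)] an $m$-sparse list with center $g$ and length at most $cwm\log m$.
\end{enumerate}
\end{lem}

\begin{proof}
The family $\mc E=\{\Delta(B,g)\mid B\in V\}$ arises from $V$ by flipping the labels of a fixed set of points, so it has the same VC and Littlestone dimensions as $V$. Let $\gamma$ be the common value in Fact \ref{minimax}.

If $\gamma>1/(4m)$, some $\nu$ gives every member of $\mc E$ measure at least $1/(4m)$. Fact \ref{approx} with $\epsilon=1/(4m)$ then gives (a). Otherwise, some $\lambda$ has $\lambda\{E\mid x\in E\}\le1/(2m)$ for every $x$. Apply Fact \ref{approx} with $\epsilon=1/(2m)$ to $\lambda$ and the dual of $\mc E$, whose VC-dimension is less than $w$. Every point lies in at most a $3/(4m)$ fraction of the resulting sequence of sets, which gives (b).
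\end{proof}

\subsection{The doubling algorithm}

Assume that $\Ldim(\mc C)$ is finite, and fix a rank of width at most $K$ with $\rk(\mc C)\le r$. We make the following choices for every nonempty $V\subseteq\mc C$ before seeing any sample. If some point splits $V$, fix one and call it $z_V$. Otherwise, fix $g_V\colon X\to\{0,1\}$ such that for every $x$, the class
\[
V^x=\{B\in V\mid B(x)\ne g_V(x)\}
\]
has rank less than $\rk(V)$. If $\rk(V)=0$, this forces $V=\{g_V\}$. For each such unsplit $V$ and each $m\in\{4,8,16,\dots\}$, apply Lemma \ref{dichotomy} with $g=g_V$, and assign to the pair $(V,m)$ either one net or one list.

The input is a concept $A\in\mc C$ and its restriction $f$ to a nonempty finite set $F$. The algorithm starts in the state $(V,m)=(\mc C,4)$ and repeatedly applies the first rule that fits.
\begin{enumerate}
\item \emph{Split.} If some point splits $V$, replace $V$ by its side at $z_V$ that contains $A$.
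\item \emph{Stop.} If $\rk(V)=0$, output the only member of $V$ and halt.
\item \emph{Keep.} If $f(x)\ne g_V(x)$ for some $x\in F$, keep one such $x$ and replace $V$ by $V^x$.
\item \emph{Branch.} If $(V,m)$ was assigned a net, choose $y$ in the net with $A\in V^y$, and replace $V$ by $V^y$.
\item \emph{Select.} If a concept on the list of $(V,m)$ extends $f$, output one such concept and halt.
\item \emph{Double.} Replace $m$ by $2m$.
\end{enumerate}

When the rank is Littlestone dimension, Keep is essentially the step used by \citet{CFR}, whose scheme reconstructs $g_V$ once no such step is possible. Branching on a set where no concept agrees with $g_V$ is familiar from query learning with certificates \citep{CF}. The use of a growing scale resembles the treatment of irreducible classes by \citet{GGKM}. The difficulty for compression is that the point $y$ of a Branch is not in the sample, and there is no uniform bound on the number of choices for it.

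We always have $A\in V$, so the output is a member of $\mc C$ extending $f$. At a Double, $g_V$ extends $f$ but no concept on the list does. Hence \emph{$F$ blocks the list of $(V,m)$ at every Double}, and in particular $m\le|F|$. Keep and Branch lower the rank, and at most $K$ Splits occur in a row. So the algorithm halts, with $m\le\max\{4,2|F|\}$.

\begin{defn}
The \emph{record} of a run consists of the sequence of rules applied, the bit chosen at each Split, the point chosen at each Branch, and the position chosen at a Select. It omits the kept points. For $\bar a\in X^s$ and $p\ge2$, let $J(\bar a,p)$ be the set of records of all runs, on all inputs, whose sequence of kept points is $\bar a$ and which halt with $m=2^p$.
\end{defn}

Together, $\bar a$ and the record determine every state of the run and its output.

\begin{lem}\label{count}
A run keeps at most $r$ points, and a run that keeps $r$ points never Doubles. For $s\le r$ and $\bar a\in X^s$,
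\[
|J(\bar a,p)|\le\Gamma p^{2r}2^{p(r-s)},\qquad\text{where }\ \Gamma=6^{(K+1)(r+1)}\,w\,(cv)^r .
\]
\end{lem}

\begin{proof}
Consider a run with $s$ Keeps, and let $t$ be its total number of Branches and Selects. Each Keep or Branch lowers the rank, and a Select occurs only at positive rank. So $s+t\le r$. Rules 1--3 do not depend on $m$, so each maximal block of Doubles is followed by a Branch or a Select. This proves the first sentence.

Splits occur only in blocks of length at most $K$, at the start or after a Keep or Branch. After deleting the Doubles, the rules and the bits of the Splits therefore form a word of length at most $(K+1)(r+1)$ over six letters, ending at its only halting letter. There are at most $6^{(K+1)(r+1)}$ such words.

Given the word, we specify the rest of the record in order. At each of the $t$ Branches and Selects we first give the current value of $m$, in at most $p$ ways. This determines the preceding Doubles and the current state. We then give a point of the net, in at most $cvp2^p$ ways, or a position in the list, in at most $cwp2^p$ ways. There is at most one Select, so each word has at most $w(cvp^22^p)^t$ completions. The bound follows from $t\le r-s$.
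\end{proof}

\section{Proper compression schemes and stability}\label{compression}

Compression schemes were introduced by \citet{LW}, and extra bits are considered by \citet{FW}. We use the formulation of \citet{JL} and \citet{CFR}, in which the extra bits select one of finitely many reconstruction functions. Let $\mc C_{fin}$ be the set of restrictions of members of $\mc C$ to nonempty finite sets.

\begin{defn}
A \emph{$k$-compression} of $\mc C$ consists of a map $\kappa\colon\mc C_{fin}\to X^k$ and a finite set $\mc R$ of reconstruction functions $\rho\colon X^k\to\{0,1\}^X$ such that, for each $f\in\mc C_{fin}$,
\begin{enumerate}
\item every entry of $\kappa(f)$ lies in $\dom(f)$, and
\item $\rho(\kappa(f))$ extends $f$ for some $\rho\in\mc R$.
\end{enumerate}
It is \emph{proper} if every $\rho\in\mc R$ takes its values in $\mc C$.
\end{defn}

The classes of finite thicket density are the stable ones, for which \citet{JL} first obtained a $k$-compression for some $k$. \citet{CFR} take $k=\Ldim(\mc C)$ with $k+1$ reconstruction functions, improving an earlier bound of $2^k$ functions that they attribute to Laskowski. None of these results provides properness.

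\begin{thm}\label{main}
Every class $\mc C$ of thicket density at most $r$, where $r\ge0$ is an integer, has a proper $(r+1)$-compression. If $\theta(n)\le an^r$ for all $n\ge1$, the number of reconstruction functions is bounded in terms of $a$ and $r$.

Every class of Littlestone dimension $d\ge1$ has a proper $(d+1)$-compression with $(d+1)^{O(d)}$ reconstruction functions.
\end{thm}

\begin{proof}
Take the rank given by Lemma \ref{rank} and consider the doubling algorithm. Fix $s<r$ and $\bar a\in X^s$. We make $J=\bigcup_{p\ge3}J(\bar a,p)$ into a message system. To $j\in J(\bar a,p)$ we attach the list that was blocked at its last Double. This list is determined by $\bar a$ and $j$. It is $m_j$-sparse for $m_j=2^{p-1}$, and its length is at most $cwm_j^2$. Put $k=r-s+1\ge2$. By Lemma \ref{count},
\[
\sum_{j\in J}m_j^{-(k-1/2)}
\le\sum_{p\ge3}\Gamma p^{2r}\,2^{p(r-s)}\,2^{-(p-1)(r-s+1/2)}
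\le 2^{r+1}\Gamma\sum_{p\ge2}p^{2r}2^{-p/2}=:\Lambda .
\]
Here $\Lambda$ is finite and at least $cw$. Theorem \ref{decoder} gives a $k$-decoder $D_{\bar a}$ of load $(w(r+1)\Lambda)^{O(1)}$, a bound that does not depend on $\bar a$.

For $\bar x\in X^{r+1}$ we now form a set $\mc S(\bar x)\subseteq\mc C$. For each $s=0,\dots,r$, write $\bar x=(\bar a,\bar z)$ with $\bar a\in X^s$. Put into $\mc S(\bar x)$ the output determined by $\bar a$ and $j$, for every $j\in J(\bar a,2)$ and, if $s<r$, for every $j\in D_{\bar a}(\bar z)$. The size of $\mc S(\bar x)$ is at most
\begin{equation}\label{number}
(r+1)\left(16^r\,\Gamma+(w(r+1)\Lambda)^{O(1)}\right).
\end{equation}
Let the $i$th reconstruction function return the $i$th element of $\mc S(\bar x)$ in a fixed enumeration, or a fixed member of $\mc C$ if there is no such element.

Given $f\in\mc C_{fin}$ with domain $F$, run the algorithm with any $A\in\mc C$ extending $f$. Let $\bar a\in F^s$ be the kept tuple and $j$ the record. If the run never Doubles, then $j\in J(\bar a,2)$, and we take any $\bar z\in F^{r+1-s}$. Otherwise $s<r$ and $F$ blocks the list of $j$, so we can take $\bar z\in F^{r+1-s}$ with $j\in D_{\bar a}(\bar z)$. Set $\kappa(f)=(\bar a,\bar z)$. In both cases $\mc S(\kappa(f))$ contains the output of the run, which extends $f$.

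The bound \eqref{number} depends only on $r$, $K$ and $v$. If $\theta(n)\le an^r$, then $K$ is bounded in terms of $a$ and $r$ by Lemma \ref{rank}. So is $v$, since a shattered set of size $n$ gives $\theta(n)=2^n$.

For the last assertion, use Littlestone dimension as the rank, so that $K=0$ and we may take $r=v=d$. Then $w$, $\Gamma$ and $\sum_p p^{2d}2^{-p/2}$ are all $(d+1)^{O(d)}$, and hence so is \eqref{number}.
\end{proof}

The extra point was used to absorb the factors of $p$ in Lemma \ref{count} and to remove the dependence of the load on the number of messages. If the size of the sample is bounded, very few bits can do the same work.

\begin{thm}\label{exact}
Let $r\ge1$, and let $\mc C$ have thicket density at most $r$. For each $n\ge2$, the samples of size at most $n$ have a proper $r$-compression with $O(\log^{2r+1}n)$ reconstruction functions, where the constant depends on $\mc C$.

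On the other hand, some class with thicket density and Littlestone dimension both equal to $r$ needs $\Omega(n)$ reconstruction functions in any $(r-1)$-compression of these samples, proper or not.
\end{thm}

\begin{proof}
Follow the proof of Theorem \ref{main} with tuples of length $r$, so that $k=r-s\ge1$. Only records with $p\le P=1+\log n$ are needed. By Lemma \ref{count}, their lists have total length polynomial in $n$, and
\[
\sum_j m_j^{-k}\le\sum_{3\le p\le P}\Gamma p^{2r}2^{r-s}\le2^r\,\Gamma P^{2r+1}.
\]
Using Lemma \ref{finite} in place of Theorem \ref{decoder} gives the upper bound.

For the lower bound, take the subsets of $\mathbb N$ of size at most $r$. This class has Littlestone dimension $r$ and at least $\binom nr$ traces on each $n$-element set, so its thicket density is $r$. An $(r-1)$-compression produces at most $|\mc R|\,n^{r-1}$ hypotheses from the points of such a set. Hence $|\mc R|\ge\binom nr/n^{r-1}$.
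\end{proof}

In the other direction, keeping a few more points removes almost all of the reconstruction functions. The result is essentially an array compression in the sense of \citet{BL}.

\begin{cor}
Every class of Littlestone dimension $d\ge1$ has a proper $O(d)$-compression with two reconstruction functions.\footnote{Two are necessary, since some one-point sample can carry either label.}
\end{cor}

\begin{proof}
Start from the scheme of Theorem \ref{main}, which has at most $(d+1)^t$ functions for some integer $t=O(d)$. We use tuples of length $2(d+1+t)$, padded by repetition where necessary.

Suppose that $|\dom(f)|\ge d+1$. Begin the tuple with $d+1$ distinct sample points. Use these as digits to write the index of the correct reconstruction function in the next $t$ entries, and follow this with $\kappa(f)$. Both new functions $\rho_0$ and $\rho_1$ decode a tuple in this way when its first $d+1$ entries are distinct.

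Suppose instead that $|\dom(f)|\le d$, so that the first $d+1$ entries cannot be distinct. If $f$ takes both values, list its positive points in the first half of the tuple and its negative points in the second half. If $f$ is constant, list its whole domain in each half. When the halves are disjoint, both functions return a concept that is $1$ on the first half and $0$ on the second. When they are not, $\rho_\beta$ returns a concept equal to $\beta$ on all entries. Whenever these instructions cannot be followed, the functions return a fixed member of $\mc C$.
\end{proof}

We finish with two families in which thicket density is much smaller than either dimension. The first result concerns any finite system of polynomial equations and inequations in $r$ variables that has a solution in a prescribed set $Z$. A solution in $Z$ can be recovered from $r+1$ of the polynomials and a bounded number of bits.

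\begin{cor}
Let $\mathbb F$ be a field, let $Z\subseteq\mathbb F^r$ be any nonempty set, and let $X$ be the set of polynomials over $\mathbb F$ in $r$ variables of degree at most $D$. The class of sets $\{P\in X\mid P(z)=0\}$, for $z\in Z$, has a proper $(r+1)$-compression. The number of reconstruction functions is bounded in terms of $r$ and $D$.
\end{cor}

For an infinite field, $Z=\mathbb F^r$ and $r,D\ge1$, the VC-dimension of this class is at least $\lfloor\log D\rfloor$, because every subset of $D$ given points on an axis is cut out by a member of $X$. So the bounds of \citet{CFR} and \citet{Chernikov} on the number of points grow with $D$. The polynomials $z_i-\alpha$ give $\Omega(n^r)$ traces on $n$ points, so at least $r$ points are needed.

\begin{proof}
We bound $\theta(n)$ by the method of \citet{RBG}. Draw a decision tree of depth at most $n$ with the vanishing branch on the left at every node. For each leaf $\sigma$ that is reached, choose $z_\sigma\in Z$ reaching it, and let $\Pi_\sigma$ be the product of those polynomials on its path that do not vanish at $z_\sigma$. Then $\Pi_\sigma(z_\sigma)\ne0$, while $\Pi_\sigma(z_\tau)=0$ whenever $\tau$ lies to the left of $\sigma$. So the $\Pi_\sigma$ are linearly independent polynomials of degree at most $nD$. Hence $\theta(n)\le\binom{nD+r}{r}$, and Theorem \ref{main} applies.
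\end{proof}

The second family comes from sparse graphs. \citet[Theorem 5]{BHMR} compress the closed neighborhoods of a $t$-degenerate graph to total size $t+\lceil\log(t+1)\rceil+1$, without a guarantee of properness.

\begin{cor}
Let $s\ge1$, and suppose that any $s$ distinct points lie together in at most $h$ concepts of $\mc C$. Then $\mc C$ has a proper $(s+1)$-compression, with the number of reconstruction functions bounded in terms of $s$ and $h$. In particular, the closed neighborhoods of a $t$-degenerate graph have a proper $(t+2)$-compression, with the number of reconstruction functions bounded in terms of $t$.
\end{cor}

\begin{proof}
Consider a decision tree of depth at most $n$. We may assume that no point is repeated along a path. A leaf with fewer than $s$ positive answers is determined by the depths of those answers. Every other path passes through a node immediately following its $s$th positive answer. There are at most $\binom ns$ such nodes, and each is reached by at most $h$ concepts. So
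\[
\theta(n)\le\sum_{i<s}\binom ni+h\binom ns,
\]
and Theorem \ref{main} applies. A $t$-degenerate graph contains no $K_{t+1,t+1}$, so any $t+1$ of its vertices lie together in at most $2t+1$ closed neighborhoods.
\end{proof}

\end{document}
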